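# The Limits of Optimization Based Methods for Multimarket Nash Equilibrium Models, with Applications to Nash–Cournot Oligopolies

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fixed number of firms compete in $m$ markets. The markets come from a fixed finite family of smooth concave games that is closed under relabelling the firms, and each firm has a private convex cost of its own output vector. We classify the number of bits that a randomized method must exchange to reach a profile at which no firm can gain more than $\varepsilon$ per market. For small $\varepsilon$ and large $m$ there are three cases. If all market types are monotone, $O(m^2\log^2(1/\varepsilon))$ bits suffice. If all are potential games but not all are monotone, the number lies between $\varepsilon^{-\Omega(1)}$ and $O(m\varepsilon^{-2}\log(1/\varepsilon))$. In every other case it is $\varepsilon^{-\Theta(m)}$, so exhaustive search is optimal up to the constant in the exponent. The lower bounds use no complexity conjecture, allow the firms unlimited computation, and hold for smooth strongly convex costs whose condition number is independent of $m$ and $\varepsilon$. Consequently, the two-step proximal method has a dimension-free iteration bound on every such family that any method can solve with subexponential communication. For a Cournot duopoly with price $\phi-S^d$ and integer $d$, the boundary lies between $d=7$ and $d=8$.

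**Keywords:** equilibrium problems; two-step proximal method; Nash–Cournot models; monotonicity; communication complexity; lower bounds

## 1. Introduction

Consider a convex set $K$ and a bifunction $f$ on $K$ that vanishes on the diagonal. The equilibrium problem of Blum and Oettli [1] asks for a point
$$u^*\in K\quad\text{with}\quad f(u^*,v)\ge 0\quad\text{for all } v\in K. \tag{1}$$

Optimization based methods replace (1) by a sequence of strongly convex programs. Tran et al. [2] did this for the extragradient method. Lyashko and Semenov [3], following Popov [4], introduced the two-step proximal method
$$u_{k+1}=\operatorname{prox}_{\lambda f(v_k,\cdot)}(u_k),\qquad v_{k+1}=\operatorname{prox}_{\lambda f(v_k,\cdot)}(u_{k+1}). \tag{2}$$
Rehman et al. [5] added inertia, a half-space step and stepsizes that need no Lipschitz constants. They proved convergence for pseudomonotone bifunctions and applied their methods to Nash–Cournot models.

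In a Nash model, each program in (2) splits into one program per firm. Each firm optimizes against its own cost and reports the result. This suggests a question that convergence theorems for individual methods do not answer. *For which markets can any method of this kind find an equilibrium efficiently, whatever the convex costs of the firms?*

Monotone marginal revenue is the standard sufficient condition for multimarket Cournot models [6], and Harks [7] gives curvature criteria for monotonicity in the related congestion games. Hajiaghayi and Mahdavi [8] study complexity thresholds for network Cournot games and give a high-precision algorithm for polynomial costs of total production. Klimm and Warode [9] prove PPAD-completeness for splittable routing with player-specific affine costs. For Arrow–Debreu markets, Chen et al. [10] show that a single failure of monotonicity can be amplified into PPAD-hardness. Hardness results of this type concern explicitly given games, and they exclude fast methods only under a complexity conjecture.

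Unconditional bounds come from query and communication complexity [11,12]. Hirsch et al. [13] and Rubinstein [14] proved exponential query bounds for Brouwer fixed points. Roughgarden and Weinstein [15] introduced a two-party version, for which Ganor et al. [16] proved a randomized lower bound $2^{\Omega(n)}$ at a fixed accuracy. Babichenko and Rubinstein proved communication bounds for general games [17] and for potential games [18]. In those games a private payoff may depend on the whole action profile. In a market model the interaction is fixed and public, and the only private datum of a firm is a convex function of its own action.

This paper answers the question for every finite family $\mathcal M$ of smooth concave market types that is closed under relabelling the firms. Let $\mathrm{CC}(m,\varepsilon)$ be the number of bits needed for accuracy $\varepsilon$ per market in $m$ markets. For small $\varepsilon$ and large $m$, Theorem 4 gives the following bounds, with positive constants $\kappa,C$ depending only on $\mathcal M$.

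| Family $\mathcal M$ | Lower bound | Upper bound |
|---|---|---|
| monotone | – | $Cm^2\log^2(1/\varepsilon)$ |
| potential, not monotone | $\varepsilon^{-\kappa}$ | $Cm\varepsilon^{-2}\log(1/\varepsilon)$ |
| neither | $\varepsilon^{-\kappa m}$ | $\varepsilon^{-Cm}$ |

The upper bounds adapt standard arguments. The contribution is the lower bounds, which have three ingredients.

- Any nonmonotone market can force different firms to agree on common variables, with losses independent of the dimension.
- Any Lipschitz map is a block of a Lipschitz gradient restricted to a subspace. It can therefore be stored in a convex cost.
- A short hidden-path construction gives a two-party fixed point bound with exponent of order $n\log(1/\varepsilon)$.

Hiding a path in a continuous problem is the idea of [13,14,19]. Dividing the path between two parties by a lifting theorem follows [15–18].

Section 2 gives the model and the quoted tools. Section 3 proves the upper bounds. Section 4 simulates variational inequalities by nonmonotone markets, and Section 5 proves the lower bounds. Section 6 treats Nash–Cournot models.

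## 2. Preliminaries

On $\mathbb R^m$ and $\mathbb R^n$ we use the averaged inner product, for example $\langle x,y\rangle=n^{-1}\sum_jx_jy_j$, with norm $\|\cdot\|$. The unit cube then has diameter one. On a product of such blocks we add the inner products. Gradients and proximal maps refer to these inner products. The ordinary Euclidean norm is written $|\cdot|$.

Fix the number $N\ge2$ of firms.

**Definition 1.** A *market type* is a tuple $R=(R_1,\dots,R_N)$ of revenue functions on $[0,1]^N$. Its operator is $G=(-\partial R_i/\partial z_i)_{i=1}^N$. A family $\mathcal M$ of types is *monotone* if all its operators are monotone on $[0,1]^N$. It is *potential* if all its operators have symmetric Jacobians there.

**Assumption 1.** Throughout, the family $\mathcal M$ satisfies:

- (A1) each $R_i$ is $C^3$ near $[0,1]^N$ and is concave in $z_i$ on $[0,1]^N$;
- (A2) $\mathcal M$ is finite, and with each $R$ and each permutation $\pi$ it contains the type $R^\pi$ given by $R^\pi_{\pi(i)}(z)=R_i(z_{\pi(1)},\dots,z_{\pi(N)})$.

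A single symmetric market satisfies (A2). Let $\ell\ge1$ bound $|G|$ and the Lipschitz constant of $G$ on the cube, for every type. The letters $C$ and $\kappa$ denote large and small positive constants that may change between occurrences. They never depend on dimensions, accuracies or private data.

**Definition 2.** A *model with $m$ markets* consists of public types $R^1,\dots,R^m\in\mathcal M$ and private costs $c_1,\dots,c_N$. Each $c_i$ is proper, convex and lower semicontinuous, with domain in $[0,1]^m$. Firm $i$ chooses $u_i\in\operatorname{dom}c_i$, and its profit per market is
$$\frac1m\sum_{j=1}^mR_i^j(u_1^j,\dots,u_N^j)-c_i(u_i).$$
A profile is an *$\varepsilon$-equilibrium* if no firm can raise this profit by more than $\varepsilon$. A cost is *$(\mu,L)$-regular* if it is the restriction to $[0,1]^m$ of a $\mu$-strongly convex function with $L$-Lipschitz gradient.

Put $K=([0,1]^m)^N$ and $c(u)=\sum_ic_i(u_i)$. Let $\mathbf G$ apply the market operators market by market, so that $\mathbf G$ is $\ell$-Lipschitz on $K$. The exact equilibria are the solutions of (1) on $\operatorname{dom}c$ for
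$$f(u,v)=\langle\mathbf G(u),v-u\rangle+c(v)-c(u).$$
One exists by Brouwer's theorem, applied to $u\mapsto\operatorname{prox}_c(u-\mathbf G(u))$.

**Definition 3.** In a *protocol*, the firms write bits on a public board, using shared randomness and unlimited private computation. At the end each firm selects its own output. We write $\mathrm{CC}(m,\varepsilon)$ for the least worst-case number of bits in a protocol that produces an $\varepsilon$-equilibrium of every model with $m$ markets with probability at least $2/3$.

**Remark 1.** Suppose that a method learns about the costs only through answers of at most $B$ bits, each computed by one firm. The answers may be rounded values, gradients, proximal points, best responses or solutions of any other program. If it makes $Q$ calls, it is a protocol with $QB$ bits. Thus our lower bounds cover arbitrary inertia, memory, line searches and stepsize rules.

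**Lemma 1.** *If $\xi\in\mathbf G(u)+\partial c(u)$ and $\|\xi\|\le\varepsilon$, then $u$ is an $\varepsilon$-equilibrium.*

**Proof.** The negative profit of firm $i$ is convex in $u_i$ and has the subgradient $\xi_i$. Its domain has diameter at most one. $\square$

**Lemma 2** (Kirszbraun [20])**.** *A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.*

**Lemma 3** (Wells [21], Le Gruyer [22])**.** *Let numbers $g_a$ and vectors $w_a$ be given at the points $a$ of a subset of a Euclidean space. Suppose that for all such $a,b$,*
$$g_b\le g_a+\tfrac12\langle w_a+w_b,b-a\rangle+\tfrac{\Lambda}{4}\|a-b\|^2-\tfrac1{4\Lambda}\|w_a-w_b\|^2 .$$
*Then some function $g$ on the whole space has $\Lambda$-Lipschitz gradient and satisfies $g(a)=g_a$ and $\nabla g(a)=w_a$ on the subset.*

**Lemma 4** (Grünbaum [23])**.** *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

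**Lemma 5** (Chattopadhyay et al. [24])**.** *For every large $M$ there is $b=O(\log M)$ with the following property. Take any search problem on $\{0,1\}^M$. Give Alice strings $\alpha_e\in\{0,1\}^b$ and Bob strings $\beta_e\in\{0,1\}^b$, and let the $e$-th input bit be $\alpha_e\cdot\beta_e\bmod2$. A public-coin protocol with $B$ bits and error at most $1/3$ then yields a randomized decision tree for the original problem with $O(B/b+1)$ queries and error at most $1/2$.*

Promise problems are included, by accepting every answer on inputs that violate the promise.

## 3. An Algorithm for Monotone or Potential Markets and Its Convergence Analysis

The following is method (2) with rounded messages. Each firm computes its own block of every proximal step.

---

**Algorithm 1** Two-step proximal method with rounded messages.

**Initialization:** Choose a small $\sigma>0$. Set $\lambda=1/(8\ell)$ and $u_0=v_0\in\arg\min c$.

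**Step 1:** The firms publish $\tilde v_k\in K$ with $\|\tilde v_k-v_k\|\le\sigma^3$. Put $g_k=\mathbf G(\tilde v_k)$.

**Step 2:** Compute
$$u_{k+1}=\operatorname{prox}_{\lambda c}(u_k-\lambda g_k),\qquad v_{k+1}=\operatorname{prox}_{\lambda c}(u_{k+1}-\lambda g_k).$$

**Step 3:** If every firm $i$ reports $\|u_{k,i}-v_{k,i}\|+\|u_{k+1,i}-v_{k,i}\|\le\sigma$, output $u_{k+1}$. Otherwise increase $k$ and repeat.

---

**Theorem 1.** *If $\mathcal M$ is monotone or potential and $\sigma\le\kappa$, Algorithm 1 stops within $C\sigma^{-2}$ iterations at a $C\sigma$-equilibrium. Each iteration uses at most $Cm\log(1/\sigma)$ bits.*

**Proof.** The bit count follows by rounding each coordinate. Write
$$a_k=\|u_k-v_k\|,\qquad b_k=\|u_{k+1}-v_k\|,\qquad d_k=\|u_{k+1}-u_k\|.$$
Since $(u_k-u_{k+1})/\lambda-g_k\in\partial c(u_{k+1})$, Lemma 1 shows that the output is a $C\sigma$-equilibrium. Before termination, $a_k^2+b_k^2>\sigma^2/2$. It therefore suffices to prove
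$$\sum_{k=1}^n(a_k^2+b_k^2)\le C(1+n\sigma^3). \tag{3}$$
For every $y$, the proximal steps give
$$\lambda[\langle g_k,u_{k+1}-y\rangle+c(u_{k+1})-c(y)]\le\langle u_k-u_{k+1},u_{k+1}-y\rangle, \tag{4}$$
$$\lambda[\langle g_{k-1},v_k-y\rangle+c(v_k)-c(y)]\le\langle u_k-v_k,v_k-y\rangle\qquad(k\ge1). \tag{5}$$

Suppose that $\mathcal M$ is monotone, and let $u^*$ be an equilibrium. Then $f(v_k,u^*)\le0$. Add (4) with $y=u^*$ to (5) with $y=u_{k+1}$, and use $\|g_k-g_{k-1}\|\le\ell(a_k+b_{k-1}+2\sigma^3)$. This gives
$$\|u_{k+1}-u^*\|^2\le\|u_k-u^*\|^2-a_k^2-b_k^2+\tfrac14(a_k+b_{k-1})b_k+C\sigma^3 .$$
The product term is at most $(a_k^2+b_{k-1}^2)/8+b_k^2/4$. Summation proves (3).

Suppose that $\mathcal M$ is potential. Then $\mathbf G=\nabla Q$, where $Q$ has oscillation at most $\ell\sqrt N$ on $K$. Nonexpansiveness of the proximal map gives $a_k\le d_{k-1}$, with $d_{-1}=0$. By (4) with $y=u_k$,
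$$(Q+c)(u_{k+1})\le(Q+c)(u_k)-\tfrac{15}2\ell d_k^2+\ell d_{k-1}d_k+C\sigma^3 .$$
Since $u_0$ minimizes $c$, summation gives $\sum_{k\le n}d_k^2\le C(1+n\sigma^3)$. Now (3) follows from $b_k\le a_k+d_k$. $\square$

**Theorem 2.** *For $\varepsilon\le\kappa$, every family satisfies $\mathrm{CC}(m,\varepsilon)\le\varepsilon^{-Cm}$. A monotone family satisfies $\mathrm{CC}(m,\varepsilon)\le Cm^2\log^2(1/\varepsilon)$.*

**Proof.** Put $\sigma=\kappa\varepsilon$. For $u=\operatorname{prox}_c(w)$, let $\Psi(w)=\mathbf G(u)+w-u$, which lies in $\mathbf G(u)+\partial c(u)$. The map $\Psi$ is $(\ell+2)$-Lipschitz. It vanishes at $u^*-\mathbf G(u^*)\in[-\ell,1+\ell]^{Nm}$.

The firms go through a grid of mesh $\sigma$ in this box, publishing $u$ to accuracy $\sigma$ at each point. They find a point with $\|\Psi(w)\|\le C\sigma$. Lemma 1 gives the first bound.

In the monotone case we use cutting planes, as in [11]. Put $\lambda=\sigma/(4\ell^2)$. The map
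$$P(x)=\operatorname{prox}_{\lambda c}\big(x-\lambda(\mathbf G(x)+\sigma x)\big)$$
is nonexpansive on $K$ and has a fixed point $x^*$. Set $\rho=\lambda\sigma$ and $\zeta=\rho^2/(20N)$.

Start with the body $K$. At the centroid $x$ of the current body, the firms publish $\tilde x\in K$ within $\zeta$ of $P(x)$. If $\|x-\tilde x\|\le\rho$, then $P(x)$ is a $C\sigma$-equilibrium by Lemma 1. Otherwise
$$\langle x-P(x),x-x^*\rangle\ge\tfrac12\|x-P(x)\|^2\ge\rho^2/8 .$$
Hence the cut $\langle x-\tilde x,x-y\rangle\ge0$ retains every $y\in(1-\zeta)x^*+\zeta K$. This set has volume $\zeta^{Nm}$. By Lemma 4 there are at most $Cm\log(1/\varepsilon)$ rounds, each using at most $Cm\log(1/\varepsilon)$ bits. $\square$

## 4. Simulation of a Variational Inequality by Nonmonotone Markets and Its Error Analysis

**Definition 4.** Fix an integer $k$ and a skew-symmetric $k\times k$ matrix $W$. Let $Y=([-1,1]^n)^k$, where $k\times k$ matrices act on the blocks. In the *split problem* with parameters $n$ and $q\ge2$, Alice knows $\varphi_1$ and Bob knows $\varphi_2$. The gradients of these functions are $q$-Lipschitz on $Y$ and have norm at most $q$ there. Alice must find, with probability at least $2/3$, a point $y\in Y$ such that
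$$\langle\nabla\varphi_1(y)+\nabla\varphi_2(y)+Wy,\;y-y'\rangle\le1/q\quad\text{for all }y'\in Y. \tag{6}$$

The functions $\varphi_i$ need not be convex. In this section, constants may also depend on $k$ and $W$.

**Theorem 3.** *Suppose that $\mathcal M$ is not monotone. There are $\mu,L>0$, depending only on $\mathcal M$, with the following property. Fix $k$ and $W$, with $W=0$ if $\mathcal M$ is potential. Then there are $K_0,C_0$ such that, whenever $m\ge K_0n$ and $\varepsilon\le q^{-C_0}$, a protocol for $\varepsilon$-equilibria of models with $m$ markets and $(\mu,L)$-regular costs solves the split problem with the same number of bits.*

**Proof.** *Step 1: local data.* Some type has an interior point $z^\circ$ and a vector $h$ with $h^\top DG(z^\circ)h<0$. If $\mathcal M$ is not potential, then by (A2) some type has an interior point $z^\bullet$ with $DG(z^\bullet)_{12}\ne DG(z^\bullet)_{21}$.

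Put $\hat G=G+\mu\,\mathrm{id}$, with $\mu>0$ so small that $h^\top D\hat G(z^\circ)h<0$. By (A1), $D\hat G$ has positive diagonal. Let $0<\tau\le1/(2\ell+2\mu)$. For either chosen point $z$, the inverse function theorem defines $C^2$ maps
$$J=(\mathrm{id}+\tau\hat G)^{-1},\qquad H=\hat G\circ J=(\mathrm{id}-J)/\tau$$
near $p=z+\tau\hat G(z)$, with $J$ taking values in the cube. Moreover,
$$DH(p)=D\hat G(z)\,(I+\tau D\hat G(z))^{-1}.$$
Fix $\tau$ so small that the resulting matrices $M^\circ$ and $M^\bullet$ satisfy
$$h^\top M^\circ h<0,\qquad M^\circ_{ii}>0,\qquad M^\bullet_{12}\ne M^\bullet_{21}.$$
The last condition is omitted if $\mathcal M$ is potential. Set $L=\mu+1/\tau$.

*Step 2: templates.* A template $e$ consists of one of these two local markets, possibly relabelled, and vectors $a_1^e,\dots,a_N^e\in\mathbb R^k$. Write $p^e$ and $M^e$ for its point and matrix. Given $y_1,\dots,y_N\in Y$ with mean $\bar y$, put
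$$\mathcal L_i=\sum_e\sum_{j=1}^NM_{ij}^e\,a_i^e(a_j^e)^\top y_j .$$
Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of $\mathbb R^k$, and let $t\ge1$. We use two groups of templates.

For each $b\le k$ and each permutation $\pi$, take the first local market relabelled by $\pi$, with $a_{\pi(i)}=th_i\mathbf e_b$. By symmetry, this group contributes $t^2(Dy_i+\beta\sum_{j\ne i}y_j)$ to $\mathcal L_i$, where
$$D=(N-1)!\sum_jM^\circ_{jj}h_j^2>0,\qquad D+(N-1)\beta=(N-1)!\,h^\top M^\circ h<0 .$$
In particular $\beta<0$. With the positive constants $\nu_1=-D-(N-1)\beta$ and $\nu_2=-N\beta$, the contribution is
$$-\nu_1t^2y_i+\nu_2t^2(y_i-\bar y). \tag{7}$$
A convex cost can cancel the first term. The second then penalizes disagreement between the firms.

For each $b<b'$ with $W_{bb'}\ne0$, take the second local market, with
$$a_1=\mathbf e_b,\qquad a_2=\frac{2W_{bb'}}{M^\bullet_{12}-M^\bullet_{21}}\,\mathbf e_{b'},\qquad a_i=0\quad(i>2).$$
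This group contributes $\sum_jB_{ij}y_j$ to $\mathcal L_i$, where the matrices $B_{ij}$ do not depend on $t$. By the choice of $a_2$, we have $\sum_{i,j}B_{ij}=W+S$ with $S$ symmetric.

*Step 3: the model.* Let $K_0$ be the number of templates. For each template $e$ and each coordinate $l\le n$, create $r=\lfloor m/(K_0n)\rfloor$ markets of its type. In the remaining markets use the first local market with all $a_i=0$. Put $\omega=rn/m\ge1/(2K_0)$.

Define an affine map $X_i:Y\to\mathbb R^m$ whose value in a market $(e,l)$ is
$$p_i^e+\delta\sum_{b=1}^k(a_i^e)_b\,y^b_l .$$
It is injective, because $h\ne0$ and all permutations occur. If $\delta t\le\kappa$, then $J$ and $H$ are defined, market by market, at every profile $(X_i(y_i))_i$. Write $p$ for the profile $(X_i(0))_i$.

Put $\psi_1(y)=\varphi_1(y)-\frac12\langle Sy,y\rangle$, $\psi_2=\varphi_2$ and $\psi_i=0$ for $i>2$. For $y\in Y$ define
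$$d_i(X_i(y))=\omega\delta^2\Big(\psi_i(y)+\frac{\nu_1t^2}2\|y\|^2\Big)-\langle H_i(p),X_i(y)\rangle ,$$
and let $d_i=+\infty$ elsewhere. If $\nu_1t^2\ge q+\|S\|$, this function is convex and lower semicontinuous. Finally, on $[0,1]^m$ set
$$c_i(u_i)=\min_x\Big\{d_i(x)+\frac1{2\tau}\|u_i-x\|^2\Big\}+\frac\mu2\|u_i\|^2. \tag{8}$$
These costs are $(\mu,L)$-regular. Bob can simulate firm 2 and Alice can simulate all other firms.

*Step 4: an equilibrium gives first-order conditions.* Let $u$ be an $\varepsilon$-equilibrium, and let $x_i=X_i(y_i)$ attain the minimum in (8). The negative profit of firm $i$ has a $C$-Lipschitz gradient in $u_i$. Its value at $u$ is
$$F_i=\hat G_i(u)+(u_i-x_i)/\tau .$$
Testing the deviation $u_i+\sqrt\varepsilon\,(v-u_i)$ shows that $\langle F_i,u_i-v\rangle\le C\sqrt\varepsilon$ for all $v\in[0,1]^m$.

Take $v=J_i(x)$ and sum over $i$. The map $w\mapsto\hat G(w)+(w-x)/\tau$ is $1/(2\tau)$-strongly monotone on $K$ and vanishes at $J(x)$. Therefore $\|u-J(x)\|\le C\varepsilon^{1/4}$, and
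$$\|(u-x)/\tau+H(x)\|\le C\varepsilon^{1/4}.$$
The optimality condition in (8) now gives, for every $y'\in Y$,
$$\omega\delta^2\langle\nabla\psi_i(y_i)+\nu_1t^2y_i,\,y_i-y'\rangle+\langle H_i(x)-H_i(p),\,X_i(y_i)-X_i(y')\rangle\le C\varepsilon^{1/4}.$$

Every coordinate of $x-p$ is $O(\delta t)$. By Taylor's formula in each market, the second inner product equals $\omega\delta^2\langle\mathcal L_i,y_i-y'\rangle+O(\delta^3t^3)$. Using (7), we obtain
$$\Big\langle\nu_2t^2(y_i-\bar y)+\nabla\psi_i(y_i)+\sum_jB_{ij}y_j,\;y_i-y'\Big\rangle\le\xi:=C\big(\delta t^3+\varepsilon^{1/4}\delta^{-2}\big). \tag{9}$$

*Step 5: the firms agree.* Let $\Delta^2=\sum_i\|y_i-\bar y\|^2$, and sum (9) over $i$ with a common $y'$. The first terms add up to $\nu_2t^2\Delta^2$. The other terms are at most $Cq$ in absolute value. Hence $\Delta\le C\sqrt q/t$ if $\xi\le1$.

Now drop the nonnegative term $\nu_2t^2\Delta^2$ and replace each $y_i$ by $y_1$. The replacement costs at most $Cq\Delta$, so
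$$\langle\nabla\varphi_1(y_1)+\nabla\varphi_2(y_1)+Wy_1,\;y_1-y'\rangle\le N\xi+Cq^{3/2}/t .$$
Choose successively $t=Cq^3$, $\delta=\kappa/(qt^3)$ and $\varepsilon\le(\kappa\delta^2/q)^4$. All earlier conditions hold, and the right-hand side is at most $1/q$. The condition on $\varepsilon$ follows from $\varepsilon\le q^{-C_0}$ for a suitable $C_0$. Alice knows $y_1$. $\square$

## 5. Lower Bounds and the Classification Theorem

In Lemmas 6–10 all constants are absolute.

### 5.1. A Hidden Path

Let $T=2^l$. Consider the graph with vertices $(j,w)$, where $0\le j\le T$ and $w\in\{0,1\}^l$. Join $(j,w)$ to $(j+1,w')$ if $w'$ arises from $w$ by deleting the first bit and appending a bit. This graph is bipartite, has maximum degree four, and has $2T^2$ edges. By König's theorem its edges have a proper colouring with four colours, which we fix.

A *path* starts at $(0,0^l)$ and advances one layer at a time to layer $T$. Alice and Bob hold strings $\alpha_e,\beta_e\in\{0,1\}^b$ for each edge, with $b=O(l)$ as in Lemma 5. They are promised that the edges with $\alpha_e\cdot\beta_e$ odd form a path.

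**Lemma 6.** *For large $T$, a protocol after which Alice knows the last vertex with probability $2/3$ uses at least $\sqrt T$ bits.*

**Proof.** Choose the $T$ appended bits uniformly. Consider a deterministic algorithm with $Q$ edge queries, where $(Q+1)l\le T$. Modify its run by answering query $j$ correctly if the edge ends in a layer at most $jl$, and answering "absent" otherwise.

In the modified run, query $j$ depends only on the first $(j-1)l$ bits. The word in any layer beyond $jl$ is uniform and independent of these bits. Thus each answer is wrong with probability at most $1/T$. Likewise, the output of the modified run is correct with probability at most $1/T$. The original algorithm therefore succeeds with probability at most $(Q+1)/T\le1/l<1/2$.

Hence a randomized decision tree with error at most $1/2$ needs at least $T/l-1$ queries. Alice can announce her answer with $l$ bits, so Lemma 5 gives the claim. $\square$

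**Lemma 7.** *Let $n\ge20$, $\theta\le1/81$ and $4\le M\le\theta^{-n/16}$. There are $v_1,\dots,v_M\in[0,1]^n$ such that $\|\sum_jt_jv_j\|\ge\theta\max_j|t_j|$ whenever at most four $t_j$ are nonzero.*

**Proof.** Choose the points independently and uniformly. If the property fails, one point is within $\theta$ of a combination of three others with coefficients in $[-1,1]$. Rounding the coefficients to multiples of $\theta/3$ changes this distance by at most $\theta$. A ball of radius $2\theta$ has volume at most $(2\theta\sqrt{2\pi e})^n\le(9\theta)^n$. The probability of failure is therefore at most
$$M^4(7/\theta)^3(9\theta)^n\le\theta^{n/4-9/2}<1.\qquad\square$$

Fix $n\ge20$ and $\theta\le\kappa$. Since $b=O(\log T)$, we can choose $T\ge\theta^{-\kappa n}$ with $\max(2T^2,2^b)\le\theta^{-n/16}$. Use Lemma 7 to place the vertices in $[0,1]^n$, and draw the edges as segments. Use it again to encode the strings $\alpha\in\{0,1\}^b$ by $\theta$-separated points $\operatorname{enc}(\alpha)\in[0,1]^n$.

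Distinct vertices are at distance at least $\theta$. Edges without a common vertex are at distance at least $\theta/2$. Let $\gamma$ be the piecewise linear parametrization of the path by $[0,T]$, extended as a constant on each side. Comparing barycentric coordinates gives
$$\tfrac\theta2\min(|a-a'|,1)\le\|\gamma(a)-\gamma(a')\|\le|a-a'|\qquad(a,a'\in[0,T]). \tag{10}$$

Put $r=\theta/20$. Fix a smooth function $\sigma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. For each edge let
$$\psi_e(x)=\sigma\Big(\frac{9r^2-\operatorname{dist}(x,e)^2}{5r^2}\Big).$$
This function equals $1$ within distance $2r$ of $e$ and vanishes beyond distance $3r$. It is $C/r$-Lipschitz and its gradient is $C/r^2$-Lipschitz. Distinct edges of one colour have disjoint supports.

### 5.2. The Exponential Bound

Let $Z=[0,1]^n\times[-1,1]$, with squared norm $\|x\|^2+s^2$, and put $h=r/16$.

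**Lemma 8.** *Each path determines a $C\theta^{-2}$-Lipschitz map $\Phi:Z\to Z$ such that:*

- *(i) $\Phi(x,s)$ depends on the path only through the edges within distance $r$ of $x$;*
- *(ii) if $\|\Phi(x,s)-(x,s)\|<h/2$, then $\|x-\gamma(T)\|<h/2$.*

**Proof.** Let $d(x)$ be the distance from $x$ to the path. For $d(x)\le4h$ define
$$a(x)=\min\Big\{a+\frac4\theta\|x-\gamma(a)\|:\ a\in[0,T],\ \|x-\gamma(a)\|\le r\Big\}.$$
Let $\gamma(a_0)$ be a nearest point to $x$. By (10), every admissible $a$ satisfies $|a-a_0|\le\frac2\theta(\|x-\gamma(a)\|+d(x))$. Comparison with $a_0$ then shows that a minimizer has $\|x-\gamma(a)\|\le3d(x)$. Such a minimizer is admissible for every point within $4h$ of $x$. Consequently
$$a(\gamma(a_0))=a_0,\qquad|a(x)-a(x')|\le\tfrac4\theta\|x-x'\| \tag{11}$$
whenever $d(x)$, $d(x')$ and $\|x-x'\|$ are at most $4h$.

For $d(x)\le4h$ put
$$D=\gamma(a(x)-s)-x,\qquad\rho=\min(\|D\|,3h).$$
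Elsewhere put $D=0$ and $\rho=3h$. Let $\chi=\min(1,(3h-\rho)/h)$. Define $\Phi=(\Phi_1,\Phi_2)$ by
$$\Phi_1=x+\chi D+(1-\chi)(2s-1)_+(\gamma(0)-x),\qquad\Phi_2=P_{[-1,1]}(s+\rho-h),$$
where $P$ denotes projection. The point $\Phi_1$ is a convex combination of points of the cube, so $\Phi$ maps $Z$ into itself.

On $\{d<4h\}$, (11) shows that $\Phi$ is locally $C\theta^{-2}$-Lipschitz. On $\{d>3h\}$ we have $\rho=3h$ and $\chi=0$, so the same holds there. Since $Z$ is convex, the bound is global. The edges within distance $r$ determine all admissible pairs $(a,\gamma(a))$. Hence they determine $\rho$ and $\chi D$, which proves (i).

Suppose that $\rho<3h$, and let $a'=P_{[0,T]}(a(x)-s)$. Then $\|x-\gamma(a')\|<3h$, so (11) gives $|a(x)-a'|<1/2$. It follows that
$$s\ge\tfrac12\ \Rightarrow\ D=\gamma(0)-x,\qquad s\le-\tfrac12\ \Rightarrow\ D=\gamma(T)-x. \tag{12}$$

Now assume the hypothesis of (ii). If $\rho\ge2h$, the formula for $\Phi_2$ forces $s\ge3/4$. By (12), $\Phi_1-x$ is then a multiple of $\gamma(0)-x$ with coefficient at least $1/2$. Hence $\|x-\gamma(0)\|<h$. This gives $a(x)\le4h/\theta<s$, so $D=\gamma(0)-x$ and $\rho<h$, a contradiction.

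Thus $\rho<2h$. Then $\chi=1$ and $\rho=\|\Phi_1-x\|<h/2$. The formula for $\Phi_2$ now forces $s\le-1/2$, and (12) proves (ii). $\square$

**Lemma 9.** *There is a fixed skew-symmetric $36\times36$ matrix $W$ for which the split problem needs at least $q^{\kappa n}$ bits, for all $n\ge20$ and $q\ge C$.*

**Proof.** *Step 1: factor $\Phi$ between the parties.* Let $\mathbb B=([-1,1]^n)^6$. Identify $Z$ isometrically with the convex set of points $(x,s\mathbf 1,0,0,0,0)\in\mathbb B$. Alice's map is
$$A^\alpha(x,s)=(x,s\mathbf 1,A_1(x),\dots,A_4(x)),\qquad A_j(x)=\sum_{e\text{ of colour }j}\psi_e(x)\operatorname{enc}(\alpha_e).$$
It is $C/r$-Lipschitz. Bob considers all $\alpha$ that satisfy the promise together with his input $\beta$. He defines
$$V_2(A^\alpha(z))=\Phi^{\alpha,\beta}(z)\qquad(z\in Z),$$
where $\Phi^{\alpha,\beta}$ is the map of the corresponding path. If there is no such $\alpha$, he takes a constant map.

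We check that $V_2$ is well defined and $C\theta^{-2}$-Lipschitz. Suppose that $\|A^\alpha(z)-A^{\alpha'}(z')\|<r$. Every edge within $r$ of $x$ has $\psi_e(x)=\psi_e(x')=1$. Its two encodings are therefore closer than $\theta$, so $\alpha_e=\alpha_e'$. By Lemma 8(i), $\Phi^{\alpha,\beta}(z)=\Phi^{\alpha',\beta}(z)$, and the Lipschitz bound for $\Phi^{\alpha',\beta}$ applies. For points at distance at least $r$, use $\operatorname{diam}Z\le3$.

Extend $A^\alpha$ and $V_2$ by Lemma 2, and project their values onto $\mathbb B$ and $Z$, respectively. We obtain $\Lambda$-Lipschitz maps $V_1,V_2$, with $\Lambda=C\theta^{-2}$, such that $V_2\circ V_1=\Phi$ on $Z$. Alice knows $V_1$ and Bob knows $V_2$.

*Step 2: store each map in a gradient.* At each point $(x,0)$ of the doubled space, prescribe the value $0$ and the gradient $(0,V_i(x))$. These gradients are orthogonal to all differences of the base points. The condition of Lemma 3 thus reduces to the Lipschitz bound for $V_i$. We obtain a function $g_i$ with $\Lambda$-Lipschitz gradient such that
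$$\|\nabla g_i(x,y)-(0,V_i(x))\|\le\Lambda\|y\|. \tag{13}$$

*Step 3: the variational inequality.* Use variables $x_i,y_i,z_i\in\mathbb B$ for $i=1,2$, and write $i'=3-i$. Define an operator by
$$F_{x_i}=\nabla_xg_i(x_i,y_i)+x_i-z_{i'},\qquad F_{y_i}=\nabla_yg_i(x_i,y_i)+2\Lambda y_i-z_i,\qquad F_{z_i}=y_i .$$
This is the gradient of $\sum_i(g_i+\Lambda\|y_i\|^2)$ plus a fixed linear map of the $36$ blocks. Let $W$ be the skew part of that map, and add the quadratic form of its symmetric part to Alice's function. For $q\ge C\Lambda$ we have an instance of the split problem.

Take a solution of (6). We test it against three points, changing only the indicated variables.

1. Replace $(y_i,z_i)$ by $(0,V_i(x_i))$. By (13), $\Lambda\|y_i\|^2\le1/q$.
2. Replace $y_i$ by $(z_i-V_i(x_i))/2$. By (13) and the first test, $\|z_i-V_i(x_i)\|^2\le C\sqrt{\Lambda/q}$.
3. Replace $x_i$ by $z_{i'}$. In the same way, $\|x_i-z_{i'}\|^2\le C\sqrt{\Lambda/q}$.

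Hence $\|x_{i'}-V_i(x_i)\|\le\eta:=C(\Lambda/q)^{1/4}$ for both $i$. The point $z=V_2(x_2)\in Z$ is within $\eta$ of $x_1$, and
$$\|\Phi(z)-z\|\le\Lambda\|V_1(z)-x_2\|\le\Lambda(\Lambda+1)\eta .$$
Choose $\theta=q^{-1/C}$ with $C$ large enough that this is less than $h/2$. By Lemma 8(ii), the first block of $x_1$ is within $h$ of $\gamma(T)$. Alice therefore knows the last vertex, and Lemma 6 requires $\sqrt T\ge q^{\kappa n}$ bits. $\square$

### 5.3. The Polynomial Bound

**Lemma 10.** *The split problem with $25$ scalar blocks and $W=0$ needs at least $q^\kappa$ bits for all $q\ge C$.*

**Proof.** Use the construction of Section 5.1 in dimension $20$. Then $T$ and $2^b$ are at most $\theta^{-C}$.

*Step 1: a potential along the path.* For an edge $e$ from a vertex $v$ in layer $j=j(e)$ to a vertex $v'$, put $\gamma_e(a)=v+\sigma(a-j)(v'-v)$. Let $I_j=[j-1/4,j+5/4]$ for $0\le j<T$, with the first and last intervals extended to half-lines. On overlaps of these intervals, the curves of consecutive path edges agree. They therefore form one smooth curve $\tilde\gamma$. Fix a smooth partition of unity $(\pi_j)$ subordinate to $(I_j)$, with bounded first and second derivatives.

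On $[-1,T]\times[-1,2]^{20}$, with $a_-=\max(-a,0)$ and $\chi(y)=(1-\|y\|^2/r^2)_+^2$, define
$$\varphi_0(a,x)=a+1+a_-^2\|x-\gamma(0)\|^2,\qquad\varphi_e(a,x)=-2(a+1)\pi_{j(e)}(a)\chi(x-\gamma_e(a)).$$
These functions are public. Summing over the path edges gives
$$\varphi=\varphi_0+\sum_{e\text{ on the path}}\varphi_e=(a+1)(1-2\chi(y))+a_-^2\|y\|^2,\qquad y=x-\tilde\gamma(a).$$

Let $\eta\le\kappa r^2$, and suppose that $z=(a,x)$ satisfies $D\varphi(z)[z-z']\le\eta$ for all feasible $z'$. We claim that $\|x-\gamma(T)\|<r$. Put $\varrho=\|y\|^2/r^2$. Testing $z'=(a,\tilde\gamma(a))$ gives
$$8(a+1)\varrho(1-\varrho)_++2a_-^2\|y\|^2\le\eta. \tag{14}$$
Since $\max(a+1,a_-)\ge1/2$, this excludes $1/10\le\varrho\le1/2$.

Consider the direction $(1,\tilde\gamma'(a))$ if $\varrho<1$, and $(1,0)$ otherwise. A step of small constant length along it, with either sign, keeps $x$ feasible. The derivative of $\varphi$ in this direction is
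$$1-2\chi(y)-2a_-\|y\|^2 .$$
If $\varrho>1/2$, then (14) shows that $a\ge-1/2$ and that this derivative is at least $1/4$. A backward step contradicts the assumption. Hence $\varrho<1/10$, and the derivative is at most $-1/2$. A forward step gives $T-a\le2\eta$. Thus $\tilde\gamma(a)=\gamma(T)$, which proves the claim.

*Step 2: split the potential.* Read each $\alpha_e$ as an integer in $[0,2^b)$, and put
$$A_j(x)=\sum_{e\text{ of colour }j}\alpha_e\psi_e(x),\qquad A=(A_1,\dots,A_4).$$
Bob chooses smooth functions $g_e:\mathbb R\to[0,1]$ with bounded first and second derivatives. For each string $\alpha$, he requires $g_e=\alpha\cdot\beta_e\bmod2$ within distance $1/4$ of the corresponding integer. Add a variable $w\in[-1,2^b]^4$, and set
$$\varphi_1=\frac\Theta2|w-A(x)|^2,\qquad\varphi_2=\varphi_0+\sum_eg_e(w_{\operatorname{colour}(e)})\,\varphi_e .$$
Here $\Theta\le\theta^{-C}$ is public and satisfies $\Theta\ge32+8\sup|\nabla_w\varphi_2|$ for all inputs.

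Rescale the box affinely to $[-1,1]^{25}$. This preserves (6), and the gradients and their Lipschitz constants are at most $\theta^{-C}$. Choose $\theta=q^{-1/C}$ with $C$ large.

At a solution, testing $w'=A(x)$ gives
$$\Theta|w-A(x)|^2-\tfrac\Theta8|w-A(x)|\le1/q ,$$
so $|w-A(x)|\le1/4$. If $\varphi_e$ or its gradient is nonzero at $(a,x)$, then $x$ is within $r$ of $e$, and $A_{\operatorname{colour}(e)}(x)=\alpha_e$. For these edges $g_e$ takes the correct path bit and has derivative zero. Consequently
$$\nabla_w\varphi_2=0,\qquad\nabla_{a,x}\varphi_2=\nabla\varphi .$$
The same test now gives $\Theta|w-A(x)|^2\le1/q$, so $\|\nabla_x\varphi_1\|\le\theta^{-C}q^{-1/2}$. Step 1 applies, and Alice learns $\gamma(T)$. Lemma 6 completes the proof. $\square$

### 5.4. The Classification

**Theorem 4.** *Let $\mathcal M$ satisfy Assumption 1. There are positive constants $m_0,\varepsilon_0,\kappa,C,\mu,L$, depending only on $\mathcal M$, such that for all $m\ge m_0$ and $0<\varepsilon\le\varepsilon_0$:*

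- *(i) if $\mathcal M$ is monotone, then $\mathrm{CC}(m,\varepsilon)\le Cm^2\log^2(1/\varepsilon)$;*
- *(ii) if $\mathcal M$ is potential but not monotone, then $\varepsilon^{-\kappa}\le\mathrm{CC}(m,\varepsilon)\le Cm\varepsilon^{-2}\log(1/\varepsilon)$;*
- *(iii) if $\mathcal M$ is neither, then $\varepsilon^{-\kappa m}\le\mathrm{CC}(m,\varepsilon)\le\varepsilon^{-Cm}$.*

*The lower bounds hold even for protocols that are required to succeed only on $(\mu,L)$-regular costs.*

**Proof.** The upper bounds are Theorems 1 and 2. For the lower bounds, apply Theorem 3 with $q=\varepsilon^{-1/C_0}$. In case (ii), take $n=1$ and use Lemma 10. In case (iii), take $n=\lfloor m/K_0\rfloor$ and use Lemma 9. $\square$

**Corollary 1.** *Under Assumption 1, the following are equivalent:*

- *(a) $\mathcal M$ is monotone or potential;*
- *(b) for every $\varepsilon>0$, Algorithm 1 with a suitable $\sigma=\sigma(\varepsilon)$ outputs an $\varepsilon$-equilibrium within a number of iterations independent of $m$ and of the model;*
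- *(c) $\mathrm{CC}(m,\varepsilon)\le2^{o(m)}$ for every fixed $\varepsilon>0$.*

**Proof.** Theorem 1 shows that (a) implies (b). Counting the published bits shows that (b) implies (c). Theorem 4(iii) shows that (c) implies (a). $\square$

## 6. Application to Nash–Cournot Equilibrium Models

### 6.1. A Common Nonlinear Price

Let $R_i(z)=z_iP(S)$ with $S=\sum_jz_j$, where $P$ is $C^3$ near $[0,N]$ and is nonincreasing and concave on $[0,N]$. This single type satisfies Assumption 1, and
$$DG(z)=-P'(S)(I+\mathbf 1\mathbf 1^\top)-P''(S)\,z\mathbf 1^\top. \tag{15}$$

**Corollary 2.** *Every such Cournot market is in case (i) or case (iii) of Theorem 4. For $P(S)=\phi-S^d$ with an integer $d\ge1$, case (i) holds exactly when*
$$d\le\frac{3N+1}{N-1}.$$

**Proof.** If (15) is symmetric everywhere, then $P''=0$ and the market is monotone. This excludes case (ii).

The remaining step is a curvature computation of the kind used in [6,7]. For $S>0$, put $\Sigma=\sum_ih_i$. Then
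$$h^\top DG(z)h=dS^{d-1}\Big(|h|^2+\Sigma^2+(d-1)\Sigma\sum_i\frac{z_i}Sh_i\Big).$$
The bracket is affine in the shares $z_i/S$, so it suffices to consider the share vector $(1,0,\dots,0)$. For fixed $h_1$ and $\Sigma$, its minimum is
$$\frac N{N-1}(h_1^2+\Sigma^2)+\Big(d-1-\frac2{N-1}\Big)h_1\Sigma .$$
For $d\ge1$ this form is nonnegative exactly under the stated condition. $\square$

Thus a duopoly with price $\phi-S^7$ is solved by Algorithm 1 in $O(\varepsilon^{-2})$ iterations, for any number of markets and any convex costs. With price $\phi-S^8$, every protocol needs $\varepsilon^{-\Omega(m)}$ bits in the worst case. For the price $\phi-S^4$, the same change occurs between five and six firms.

**Remark 2.** The marginal costs in (8) are bounded coordinatewise, independently of $m$ and $\varepsilon$. Adding one constant to the price and to all marginal costs does not change the game. Hence, for a large fixed intercept $\phi$, the hard instances can be taken to have positive prices and increasing costs.

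### 6.2. Firm-Specific Affine Prices

The oligopoly model in [5, Section 6.2] uses prices $P_i(S)=\phi_i-\psi_iS$. Consider two firms and slopes $\psi_1\ge\psi_2>0$. Let $\mathcal M$ consist of this type and the type with the two firms exchanged.

**Corollary 3.** *This family is in case (i) of Theorem 4 if $\psi_1/\psi_2\le7+4\sqrt3$, and in case (iii) otherwise.*

**Proof.** The Jacobian is $\begin{pmatrix}2\psi_1&\psi_1\\\psi_2&2\psi_2\end{pmatrix}$. It is symmetric only if $\psi_1=\psi_2$. Its symmetric part is positive semidefinite exactly when $(\psi_1+\psi_2)^2\le16\psi_1\psi_2$. $\square$

## 7. Conclusions

For finite families of smooth concave markets that are closed under relabelling, monotone families and potential families are the only ones that can be solved with subexponential communication for all convex costs and all fixed accuracies. The two-step proximal method handles both. For every other family, exhaustive search is optimal up to the constant in the exponent, even when the costs are well conditioned.

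These are worst-case bounds for messages of finite length. The hard costs couple the markets and have long descriptions, so the results do not exclude fast methods for special costs, such as the total-production costs in [8]. We have not determined the exact power of $1/\varepsilon$ in the potential case, or classified families that are not closed under relabelling.
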